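# Lossless data assimilation in constant amortized time and optimal memory for randomly tilted piecewise-quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a data-driven optimization problem can be kept exactly solved while its samples stream in and are mostly discarded. We consider iid samples, fixed dimension, and continuous losses with bounded derivatives that are quadratic between finitely many sample-dependent hyperplanes. No given point may lie on these hyperplanes with positive probability. The loss may be nonconvex, and the feasible set is any finite union of polytopes. We give a one-pass algorithm that, with probability at least $1-\delta$, returns a global minimizer after every sample. Suppose that the linear term of the objective is random, with bounded density and support. On that event, the algorithm then uses in expectation $O(1)$ amortized real-arithmetic operations per sample and $O(\sqrt{n\log\log n})$ memory. The memory is $O(n^{1-\alpha})$ if a regularizer converges only at a rate $n^{-\alpha}$, $\alpha<1/2$. Both memory bounds are optimal, and an exceptional linear term can force nearly linear memory. The results apply to Wasserstein distributionally robust optimization with max-affine costs, and with concave quadratic costs when the limiting radius is positive and random.

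## I. Introduction

Wasserstein distributionally robust optimization (DRO) turns a data set into a decision and a certificate, that is, a high-confidence upper bound on the expected cost. Each sample adds variables to the problem, so re-solving it along a stream becomes slower and slower. Online methods respond by merging samples or by solving the problem inexactly. This work shows that, for a broad class of problems, neither loss is necessary.

*Literature Review.* Li and Martínez [1] posed the problem of assimilating a stream into the DRO model of [2]. They warm-start a Frank–Wolfe method whose dimension grows with the data. They also compress the data by a covering, which enlarges the Wasserstein radius by the covering radius. Wang and Stellato [4] fix the problem size by online clustering and obtain a performance gap that depends on the clustering error. Chen, Fattahi and Shafiee [5] take one subgradient step per sample and converge to the population robust value. None of these methods returns the exact full-data solution at a bounded cost per sample.

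The closest exact result is that of Munro and Paterson [6], who find the median of a random-order stream of given length in one pass with $\Theta(\sqrt n)$ memory. Portnoy and Koenker [7] accelerate offline quantile regression by aggregating the samples whose residual signs can be predicted; see also [8]. We borrow this aggregation. A single $\ell_1$ regression problem in fixed dimension can be solved in linear time [9]. These works rely on convexity.

Our partitions are a variant of Chazelle's hierarchical cuttings [10], and the vertex counting that bounds their size is his. Averaging over a random perturbation is the principle of smoothed analysis [11]. Random linear terms are used to stabilize online decisions in [12].

*Statement of Contributions.* We propose the Lossless Data Assimilation (LoDA) Algorithm. Under the assumptions of Section III, which fix the dimension and require piecewise-quadratic losses with diffuse hyperplane kinks, it meets three goals.

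1. *Exactness.* With probability at least $1-\delta$, it returns a global minimizer of the full-data problem at all times. It needs no convexity, uniqueness, growth condition or density of the data.
2. *Constant time.* For a random linear term, it solves all of the first $n$ problems with $O(n)$ expected operations, which is the order needed to read the data.
3. *Optimal memory.* For a random linear term, its expected memory matches a lower bound for all real-arithmetic algorithms.

The main idea is to compare the size of a cutting with the volume of its image under the gradient. A $k$-dimensional simplex can be cut into $O(\tau^{-k})$ cells of diameter at most $\tau$, each crossed by the kinks of at most a fraction $\tau$ of the samples. The gradient of the objective varies by $O(\tau)$ on each cell. Hence a random linear term makes a given cell nearly stationary with probability $O(\tau^k)$. On average, only $O(1)$ cells matter at each scale, whatever the distribution of the data.

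Section IV puts DRO in the required form, and Sections V and VI develop the algorithm. Section VII gives the lower bounds. All proofs are in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. The empirical distribution of $\xi_1,\dots,\xi_n$ is $\hat{\mathbb P}^n$. The set $\mathbb B_\rho(\hat{\mathbb P}^n)$ is the 1-Wasserstein ball of radius $\rho$ around it on $\mathbb R^m$, with transport cost $\|\cdot\|_1$. Quadratic polynomials include affine ones. The letter $C$ denotes constants that may change from line to line.

An *operation* is a real arithmetic operation, a comparison, a memory access, or the draw of a uniform random number. We let $T_n$ be the number of operations spent on the first $n$ samples. We let $M_n$ be the number of real registers used while processing sample $n$.

We use three standard facts.

- **(F1)** A family of sets defined by a fixed first-order formula over the reals has a finite VC dimension $V$ [13]. It picks out at most $(n+1)^V$ subsets of any $n$ points.
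- **(F2)** For such a family and $\varepsilon\in(0,1)$, an iid sample of size at least $C_V\varepsilon^{-1}\log(2/\varepsilon)$ meets every member of probability above $\varepsilon$, with probability at least $1/2$ [14].
- **(F3)** If functions $g$ are bounded by $1$ and their subgraphs have VC dimension $V$, then $\mathbb E\sup_g|\sum_{i\le n}(g(\xi_i)-\mathbb Eg)|\le C_V\sqrt n$ [15, Sections 2.6 and 2.14].

## III. Problem Description

Let $\xi_1,\xi_2,\dots$ be iid samples from an unknown distribution $\mathbb P$. At time $n$, the full-data problem is

$$\min_{\theta\in\Theta}\ L_n(\theta):=c^\top\theta+r_n(\theta)+\frac1n\sum_{i=1}^n\ell(\theta,\xi_i),\tag{P$_n$}$$

where $\Theta\subset\mathbb R^D$ and $r_n$ is a deterministic regularizer. The vector $c$ is known to the algorithm and is called the *tilt*.

**Assumption III.1 (Piecewise-quadratic problems).** The set $\Theta$ is the union of a finite family $\mathcal T$ of closed simplices of diameter at most $1$, and $\mathcal T$ contains the faces of its members. There are constants $\kappa$, $G$ and $\alpha\in(0,1/2]$ with the following properties.

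1. For each $\xi$ in the support of $\mathbb P$, the loss $\ell(\cdot,\xi)$ is continuous on $\Theta$. In $O(1)$ operations, one can compute affine functions $h_1(\cdot,\xi),\dots,h_\kappa(\cdot,\xi)$ and quadratic polynomials $q_s(\cdot,\xi)$, $s\in\{-1,1\}^\kappa$, such that $\ell(\theta,\xi)=q_s(\theta,\xi)$ whenever the $h_j(\theta,\xi)$ have signs $s$. The gradient and Hessian of each $q_s$ have norm at most $G$ on $\Theta$.
2. On each member of $\mathcal T$, $r_n$ is a quadratic polynomial computable in $O(1)$ operations, with $\|\nabla^2r_n\|\le G$ and $\|\nabla r_{n+1}-\nabla r_n\|\le Gn^{-1-\alpha}$.

The zero sets of the $h_j(\cdot,\xi)$ are the *kinks* of $\xi$.

**Assumption III.2 (Diffuse kinks).** For every $\theta\in\Theta$ and every $j$, we have $\mathbb P(h_j(\theta,\xi)=0)=0$.

Any finite union of polytopes can be triangulated as required, so bounded mixed-integer linear constraints are allowed. With bounded data, Assumption III.1 covers the hinge, quantile and Huber losses. It also covers the nonconvex ramp and truncated least-squares losses.

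**Remark III.1 (Distributions with atoms).** Suppose that item 1 holds on a neighborhood of $\Theta$ and that no $h_j$ is identically zero. Replace $\ell(\theta,\xi_i)$ by $\ell(\theta-\varepsilon\zeta_i,\xi_i)$, where the $\zeta_i$ are independent and uniform in the unit ball. Then Assumption III.2 holds for every $\mathbb P$, and $L_n$ changes by at most $G\varepsilon$. The results below thus give $2G\varepsilon$-optimal decisions, for any small $\varepsilon>0$, at a cost independent of $\varepsilon$.

### A. Algorithm Goal and High-level Procedure

We seek a minimizer of (P$_n$) and its value for every $n$. The memory will be of order $nt_n$, where

$$t_n:=n^{-\alpha}+\sqrt{\log\log(16n)/n}.$$

Thus $nt_n\asymp\sqrt{n\log\log n}$ if $\alpha=1/2$, which includes constant regularizers. Otherwise $nt_n\asymp n^{1-\alpha}$.

The algorithm keeps a few cells at scale $t_n$ that contain all future minimizers. A sample whose kinks miss these cells is a polynomial on each of them, so it is added to running sums and forgotten. Finer cells, down to scale $1/n$, are created only when they are needed.

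## IV. Certificate Design

Let $\mathcal X\subset\mathbb R^d$ be a finite union of polytopes, and let the cost of a decision be $c_x^\top x+f(x,\xi)$. For radii $\rho_n>0$, the certificate of [1], [2] is

$$J_n(x):=c_x^\top x+\sup_{\mathbb Q\in\mathbb B_{\rho_n}(\hat{\mathbb P}^n)}\mathbb E_{\mathbb Q}[f(x,\xi)].$$

If the ball contains $\mathbb P$ with probability at least $1-\beta_n$, then with that probability $J_n$ bounds the expected cost of every decision.

**Lemma IV.1 (Robust problems in the form (P$_n$)).** Let $\mathbb P$ have bounded support and give zero mass to hyperplanes, and let $|\rho_{n+1}-\rho_n|\le Cn^{-1-\alpha}$. Consider either of the following cases.

1. $f(x,\xi)=\max_j\,(a_j(x)^\top\xi+b_j(x))$ with finitely many affine maps $a_j,b_j$, and $(a_j(x),b_j(x))\ne(a_{j'}(x),b_{j'}(x))$ for all $j\neq j'$ and $x\in\mathcal X$. Put $\theta=x$ and $c=c_x$.
2. $f(x,\xi)=f_0(x)+(Bx+b)^\top\xi-\frac12\xi^\top Q\xi$, with $f_0$ quadratic and $Q\succ0$, and $\rho_\infty:=\lim\rho_n>0$. Put $\theta=(x,\lambda)$ and $c=(c_x,\rho_\infty)$.

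Then there is a problem (P$_n$) satisfying Assumptions III.1 and III.2 such that $L_n(\theta)\ge J_n(x)$ on $\Theta$ and $\min L_n=\min J_n$.

**Remark IV.1 (Scope).** Case 1 includes mean-CVaR portfolio selection with cardinality constraints, and its radius may tend to zero. The two numerical studies of [1] use costs of the form in Case 2, and the covering variant of [1] has a positive limiting radius. Case 2 with $\rho_\infty=0$ is not covered by our cost bounds, which need every coordinate of $c$ to be generic.

## V. Data Incremental Cutting

Every minimizer lies in the relative interior of some $\Delta\in\mathcal T$. We treat each $\Delta$ separately and compare the results. For a vertex, a running sum suffices. So fix $\Delta$ of dimension $k\ge1$ and identify its affine hull with $\mathbb R^k$. Gradients and $c$ are projected onto this space.

A *cell* is a closed $k$-simplex $\sigma\subset\Delta$, with barycenter $z_\sigma$. A sample *crosses* $\sigma$ if one of its kinks meets the interior of $\sigma$. If $\xi$ does not cross $\sigma$, then $\ell(\cdot,\xi)$ is a single polynomial $q_\sigma(\cdot,\xi)$ on $\sigma$, and we put $u_\sigma(\xi):=\nabla q_\sigma(z_\sigma,\xi)$. If it crosses, we put $u_\sigma(\xi):=0$.

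Let $\chi_n(\sigma)$ count the samples among the first $n$ that cross $\sigma$. The *weight* and *slope* of $\sigma$ are

$$w_n(\sigma):=\frac{\chi_n(\sigma)}n+\operatorname{diam}\sigma,\qquad \gamma_n(\sigma):=\nabla r_n(z_\sigma)+\frac1n\sum_{i\le n}u_\sigma(\xi_i).$$

Neither depends on $c$.

**Lemma V.1 (Slope of a cell containing a minimizer).** Under Assumptions III.1 and III.2, the following holds almost surely for all $n$, $c$ and $\sigma$. If $\sigma$ contains a minimizer of (P$_n$) that is interior to $\Delta$, then

$$\|c+\gamma_n(\sigma)\|\le 2G\,(w_n(\sigma)+k/n).$$

**Lemma V.2 (Splitting a cell).** There is a randomized procedure that, given $\sigma$, $\tau>0$, $n$ and the samples crossing $\sigma$, partitions $\sigma$ into cells with $w_n\le\tau$. Suppose that $w_n(\sigma)\le\Gamma\tau$ with $\Gamma\ge2$. Then the procedure produces $O_\Gamma(1)$ cells in $O_\Gamma(1+\chi_n(\sigma))$ expected operations. The expected number of cells is at most

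$$C_0(\Gamma\log\Gamma)^{k-1}+C_0(\log\Gamma)^k\,v_n(\sigma)\,\tau^{-k}.$$

Here $C_0$ depends only on $D$ and $\kappa$. The numbers $v_n(\sigma)\ge0$ sum to at most $(\kappa+k)^k$ over any family of cells with disjoint interiors.

We call this *splitting $\sigma$ to $\tau$ at time $n$*.

## VI. Data Assimilation via the LoDA Algorithm

The algorithm has two parameters, a power of two $R$ and a number $A>0$. Let $\tau_j:=R^{-j}$. The simplex $\Delta$ has level $0$, and the children of a level-$j$ cell have level $j+1$. A level-$j$ cell *passes the test* at time $n$ if

$$\|c+\gamma_n(\sigma)\|\le A\tau_j.\tag{1}$$

An *epoch* is a time interval $[N,2N)$ with $N$ a power of two. In this epoch, put $s_j:=N\tau_j$ and define the top and bottom levels by

$$p:=\max\{j:\tau_j\ge\min(t_N,1)\},\qquad b:=\max\{j:s_j\ge1\}.$$

Then $p\le b$ and $\sqrt N\le s_p\le RNt_N$. The epoch is divided into *phases* of length $s_p$. We write $n_0$ for the first time of the current phase.

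The algorithm stores a set of *top cells*, initially $\{\Delta\}$, and some of their descendants. Each stored cell has a list of the samples that cross it, and a polynomial:

- For a top cell, the polynomial is the sum of $q_\sigma(\cdot,\xi_i)$ over all samples that do not cross it.
- For any other cell, it is the same sum over the samples that cross its parent but not the cell.

Top cells are always *active*. Other cells become active by passing the test. Each active cell caches the sum of the polynomials on the path from its top cell to itself, excluding the top cell. Its slope, and the slopes of its children, can then be computed in $O(1)$ operations each.

> **Visit$(\sigma)$**, for an active cell of level $j<b$.
>
> 1. Deactivate all descendants of $\sigma$.
> 2. If $\sigma$ has no stored children, split it to $\tau_{j+1}$ at time $n_0$. Only samples with index at most $n_0$ determine the children. Build their lists and polynomials from the whole current list of $\sigma$.
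> 3. For each child that passes the test now, activate it, compute its cache, and visit it if $j+1<b$.

> **LoDA Algorithm** on $\Delta$, upon the arrival of $\xi_n$.
>
> 1. If a phase starts at $n$, delete all cells below the top cells.
> 2. Insert $\xi_n$ into each top cell. To insert it into a cell that it does not cross, update the polynomial. Otherwise, append it to the list and insert it into the stored children.
> 3. If $n=N$, repeat the following while the top cells have level $j<p$. Split them to $\tau_{j+1}$ at time $N$, make the children that pass the test the new top cells, and delete the other cells.
> 4. If $p<b$, visit each top cell crossed by $\xi_n$. Then, if there is a smallest $j\in(p,b]$ such that $s_j$ divides $n$, visit all active cells of level $j-1$.
> 5. Minimize $L_n$ over each active cell of level $b$.

The output is the best point found over all $\Delta\in\mathcal T$, together with its value. A sample is forgotten once it belongs to no list.

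**Theorem VI.1 (Lossless assimilation).** Let Assumptions III.1 and III.2 hold, and let $\delta\in(0,1)$. There are parameters $R$ and $A$, depending only on $D,\kappa,G,\alpha,\delta$, and an event $\mathcal E$ of probability at least $1-\delta$, determined by the data, such that the following hold.

1. For every $c$, almost surely, each output is a feasible point with its exact value of $L_n$. On $\mathcal E$, it is a global minimizer of (P$_n$) for all $n$.
2. If $c$ is independent of the data and has a bounded density with bounded support, then for all $n$,
$$\mathbb E[\mathbf 1_{\mathcal E}T_n]\le Cn,\qquad \mathbb E[\mathbf 1_{\mathcal E}M_n]\le Cnt_n.$$
The constant depends on the quantities above, on $\mathcal T$ and on the law of $c$. It does not depend on $\mathbb P$.
3. For Lebesgue-almost every $c$, almost surely on $\mathcal E$, we have $T_n=O(n\log^2n)$, and $O(nt_n\log^2n)$ samples are retained at time $n$.

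**Remark VI.1 (Performance guarantee).** In the setting of Lemma IV.1, the reported value is at least $J_n$ of the reported decision, even outside $\mathcal E$. The confidence $1-\beta_n$ is therefore kept with no increase of the radius. The parameter $\delta$ affects only optimality.

**Remark VI.2 (A prescribed tilt).** One may add to a given $c$ a uniform random vector from a ball of radius $\varepsilon\le1$. The outputs are then $\varepsilon\operatorname{diam}\Theta$-optimal for the given problem, and the constant in item 2 is $O(\varepsilon^{-D})$. Our constants also grow at least exponentially with $D$.

## VII. Limits of Lossless Assimilation

The next results concern any one-pass algorithm built from the operations of Section II. Besides its real registers, it may keep an element of a countable set at no charge.

**Theorem VII.1 (Optimality of the memory).** Let $\Theta=[0,1]$, $\ell(\theta,\xi)=|\theta-\xi|$, and $\xi$ be uniform on $[0,1]$. Let $r_n(\theta)=-2n^{-\alpha}\theta$ if $\alpha<1/2$, and $r_n=0$ if $\alpha=1/2$. For all but countably many $c\in(-1,1)$, there is $a>0$ such that every algorithm has the following property. Almost surely on the event that all its outputs are minimizers,

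$$M_N\ge aNt_N\quad\text{for }N=2^i\text{ and a set of integers }i\text{ of density one.}$$

In particular, no algorithm achieves Theorem VI.1 with $o(nt_n)$ in place of $Cnt_n$.

**Theorem VII.2 (Exceptional tilts).** Let $g\ge1$ be an integer, $\Theta=[-1,1]$, and $\xi=(u,v)$ be uniform on $[-1,1]^2$. Let

$$\ell(\theta,\xi)=u\theta+|v|^g|\theta-v|,\qquad c=0,\qquad r_n=0.$$

There is $a>0$ such that, for all large $n$, any algorithm that is exact at time $2n$ with probability at least $3/4$ satisfies

$$\Pr\big(M_n>a\,n^{1-1/(2g+2)}\big)\ge1/5.$$

The second example is convex and satisfies both assumptions. Hence "almost every $c$" cannot be replaced by "every $c$" in Theorem VI.1.

## VIII. Conclusions

For piecewise-quadratic problems in fixed dimension, with diffuse hyperplane kinks and a random tilt, an iid stream can be assimilated without loss. The expected cost is constant amortized time and memory of order $nt_n$, and this memory is necessary. Convexity plays no role. We have not treated curved kinks, polynomial dependence on the dimension, finite-precision arithmetic, or strongly concave costs with a vanishing radius.

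## Appendix: Proofs

### Lemma IV.1

Strong duality [2, Theorem 4.2], [3, Theorem 1] gives

$$J_n(x)=c_x^\top x+\min_{\lambda\ge0}\Big\{\lambda\rho_n+\frac1n\sum_{i\le n}\sup_z\big[f(x,z)-\lambda\|z-\xi_i\|_1\big]\Big\}.$$

In Case 1, the inner supremum equals $f(x,\xi_i)$ if $\lambda\ge\max_j\|a_j(x)\|_\infty$, and is infinite otherwise. Take $\ell=f$ and $r_n(x)=\rho_n\max_j\|a_j(x)\|_\infty$. Triangulate $\mathcal X$ so that $r_n$ is affine on each simplex. Let the $h_j$ be the pairwise differences of the pieces of $f$. For fixed $x$, each vanishes on a hyperplane of values of $\xi$, or nowhere.

In Case 2, put $e:=Bx+b-Q\xi$. The inner supremum is

$$\ell(\theta,\xi):=f(x,\xi)+\max_y\big[e^\top y-\tfrac12y^\top Qy-\lambda\|y\|_1\big].$$

The maximum is zero when $\lambda\ge\|e\|_\infty$. So we may take $\Theta=\mathcal X\times[0,\bar\lambda]$ for a constant $\bar\lambda$, and $r_n=(\rho_n-\rho_\infty)\lambda$.

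A maximizer with support $S$ and signs $s$ satisfies $y_S=Q_{SS}^{-1}(e_S-\lambda s)$, and its value is quadratic in $(e,\lambda)$. This candidate is optimal when $s_jy_j\ge0$ for $j\in S$ and $|e_j-Q_{jS}y_S|\le\lambda$ for $j\notin S$. These are linear inequalities in $(e,\lambda)$, each with a nonzero coefficient vector on $e$. Let the $h_j$ be the corresponding linear forms, over all pairs $(S,s)$. Since $Q$ is invertible, each is a nonconstant affine function of $\xi$ for fixed $\theta$.

In both cases Assumption III.2 follows, and bounded support gives the constant $G$. ∎

### Lemma V.1

We first show that, almost surely, no point of $\Delta$ lies on kinks of more than $k$ samples. Suppose that kinks $H_1,\dots,H_{k+1}$ of samples with increasing indices share a point of $\Delta$. The dimension of $\Delta\cap H_1\cap\dots\cap H_j$ cannot drop $k+1$ times. So some $H_j$ contains $\Delta\cap H_1\cap\dots\cap H_{j-1}$, and hence its lexicographically smallest point. That point is determined by earlier samples, so this has probability zero by Assumption III.2. Similarly, no kink contains $\Delta$, and so each $\ell(\cdot,\xi_i)$ is $G$-Lipschitz on $\Delta$.

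Let $\theta^\star\in\sigma$ be the minimizer. Let $I$ index the samples that do not cross $\sigma$ and have no kink through $\theta^\star$. Near $\theta^\star$, the function $L_n$ is the sum of the polynomial

$$\varphi:=c^\top\theta+r_n+\frac1n\sum_{i\in I}q_\sigma(\cdot,\xi_i)$$

and a function with Lipschitz constant $G(\chi_n(\sigma)+k)/n$. Minimality at an interior point bounds $\|\nabla\varphi(\theta^\star)\|$ by this constant. Moving from $\theta^\star$ to $z_\sigma$ changes the gradient by at most $2G\operatorname{diam}\sigma$. Adding the at most $k$ omitted polynomials changes it by at most $Gk/n$. ∎

### Lemma V.2

Define a measure $\nu$ on the hyperplanes meeting $\Delta$. Give mass $1/n$ to each kink of the first $n$ samples. For each coordinate axis, add Lebesgue measure on the offsets of the hyperplanes orthogonal to it. The total mass is at most $\kappa+k$.

Let $\nu(\sigma)$ be the mass of the hyperplanes meeting the interior of $\sigma$. Then

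$$w_n(\sigma)\le\nu(\sigma)\le(\kappa+k)w_n(\sigma).$$

Let $v_n(\sigma)$ be the $\nu^{\otimes k}$-mass of the $k$-tuples whose intersection is a single interior point of $\sigma$. These sets of tuples are disjoint for cells with disjoint interiors, which proves the last assertion.

Put $\omega:=\nu(\sigma)$. If $\omega\le\tau$, return $\sigma$. Otherwise, draw independently $a\asymp(\omega/\tau)\log(2\omega/\tau)$ hyperplanes from $\nu$, conditioned on meeting the interior of $\sigma$. They cut $\sigma$ into polytopes, and we take the barycentric subdivision of these. By (F2), with a suitable constant in $a$, all resulting simplices have $\nu\le\tau$ with probability at least $1/2$. Check this, and repeat until it holds. Since $a\le C\Gamma\log\Gamma$, each trial takes $O_\Gamma(1+\chi_n(\sigma))$ operations.

The simplices correspond to flags $F_0\subset\dots\subset F_k$ of faces with $\dim F_i=i$. Write $F_{i-1}=F_i\cap H_i$, where $H_i$ is a drawn hyperplane or a facet hyperplane of $\sigma$. The tuple $(H_1,\dots,H_k)$ determines $F_0$ and the affine hull of each $F_i$. It therefore determines the flag up to $2^k$ choices of sides.

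If $F_0$ lies on a facet hyperplane $H$ of $\sigma$, we can choose $H_i=H$ for the largest $i$ with $F_{i-1}\subset H$. So there are at most $Ca^{k-1}$ flags with $F_0$ on the boundary. Every other flag comes from $k$ drawn hyperplanes that meet at a single interior point. The expected number of such tuples is at most $(a/\omega)^kv_n(\sigma)$, and $a/\omega\le C\tau^{-1}\log\Gamma$. Conditioning on success at most doubles the expected count. ∎

### Theorem VI.1

Put $\eta:=\alpha/2$, so that $t_N\le CN^{-\eta}$. Note that $t_n$ is decreasing.

**Step 1) The event $\mathcal E$.** Consider the crossing indicators and the coordinates of $u_\sigma$, indexed by all simplices in members of $\mathcal T$. As functions of the coefficients of the $h_j$ and $q_s$, they form a bounded family to which (F1) and (F3) apply, with $V$ depending only on $D$ and $\kappa$.

Let $S_n$ be the supremum over this family of $|\sum_{i\le n}(g(\xi_i)-\mathbb Eg)|$. It is a submartingale with mean at most $C\sqrt n$, and changing one sample changes it by at most $C$. Apply Doob's inequality to its exponential, and use McDiarmid's bound on the moment generating function. This gives

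$$\Pr\Big(\max_{n\le2N}S_n>C\sqrt N+y\Big)\le e^{-y^2/(CN)}.$$

A union bound over epochs gives a constant $C_1$ such that, with probability at least $1-\delta/2$, for all $n$ and $\sigma$,

$$\Big|\frac{\chi_n(\sigma)}n-\mathbb P(\xi\text{ crosses }\sigma)\Big|+\Big\|\frac1n\sum_{i\le n}u_\sigma(\xi_i)-\mathbb Eu_\sigma\Big\|\le C_1t_n.\tag{2}$$

Put $W:=2+2C_1$. Choose $R$ so that $C_0(WR\log WR)^{k-1}\le R^k/2$ for all $1\le k\le D$.

Next let $\Lambda:=\log_2(2N)$. We claim that there is $K$ such that, with probability at least $1-\delta/2$, in every phase and for all $\sigma$,

$$\chi_n(\sigma)-\chi_{n_0}(\sigma)\le K+\chi_{n_0}(\sigma)/\Lambda.\tag{3}$$

To see this, condition on the unordered collection of the first $n_0+s_p\le2N$ samples. Their order is uniform. By (F1), at most $(2N+1)^V$ subsets arise as the set of samples crossing a cell.

If such a subset has size $u$ and violates (3), then at least $y:=\max\{K,\lceil u/(2\Lambda)\rceil\}$ of its members occupy the last $s_p$ positions. This has probability at most

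$$\binom uy\tau_p^{\,y}\le(2e\Lambda\tau_p)^y\le N^{-\eta K/2},$$

once $N$ exceeds a constant $N_0$. For $N\le N_0$, inequality (3) is automatic when $K\ge N_0$. An epoch has at most $N$ phases, so a union bound proves the claim for large $K$.

Let $\mathcal E$ be the event that (2), (3) and the almost sure conclusions in the proof of Lemma V.1 hold.

**Step 2) The full tree.** For the analysis, split every cell at every level, whether or not it passes the test. Levels up to $p$ are created at the starts of epochs, as in line 3 of the algorithm. The remaining levels are created afresh at time $n_0$ in each phase. Give every split its own independent random numbers.

This *full tree* depends only on $\xi_1,\dots,\xi_{n_0}$ and those random numbers. In particular, it does not depend on $c$. The stored cells are among its cells, because their lists contain every sample that crosses them.

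A cell of level $1\le j\le p$ is created at a time $N'$ with $t_{N'}\le\tau_j$. By (2), for all $n\ge N'$,

$$w_n(\sigma)\le W\tau_j,\qquad\|\gamma_n(\sigma)-\gamma_{N'}(\sigma)\|\le C\tau_j.\tag{4}$$

The second bound also uses $\sum_{i\ge N'}Gi^{-1-\alpha}\le Ct_{N'}$. The weight bound holds at level $0$ as well.

A cell of level $j>p$ has $w_{n_0}\le\tau_j$. By (3) and $\tau_j\ge1/N$, for times $n'\le n$ in its phase,

$$w_n(\sigma)\le(2+K)\tau_j,\qquad\|\gamma_n(\sigma)-\gamma_{n'}(\sigma)\|\le3G(n-n')/N.\tag{5}$$

Let $m_j$ be the expected number of level-$j$ cells in the full tree, given data that satisfy (2) up to time $n_0$. All cells of one level are split at the same time, and Lemma V.2 applies with $\Gamma=WR$. Hence $m_{j+1}\le\frac12R^km_j+C\tau_{j+1}^{-k}$, which gives

$$m_j\le C\tau_j^{-k}.\tag{6}$$

**Step 3) Exactness.** A cache can become outdated only when a new sample crosses its top cell. Line 4 then recomputes all active caches below that cell. So the list and polynomials of an active cell always determine $L_n$ on it exactly. The vertices of $\mathcal T$ always supply feasible candidates. This proves the first sentence of item 1.

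Assume $\mathcal E$. Let $\theta^\star$ minimize (P$_n$) and be interior to $\Delta$. If $\Delta$ is a vertex, there is nothing to prove. Otherwise, choose a chain $\sigma_0\supset\dots\supset\sigma_b$ in the full tree that contains $\theta^\star$. Lemma V.1, (4) and (5) give $\|c+\gamma_n(\sigma_j)\|\le C\tau_j$.

For $1\le j\le p$, it follows from (4) that $\sigma_j$ passed the test when it was created, provided that $A$ is large enough. Hence $\sigma_p$ is a top cell.

For $j>p$, the status of $\sigma_j$ is reset exactly at the multiples of $s_j$ and at the times when a new sample crosses $\sigma_p$. Let $n_j$ be the last such time up to $n$. Then $n-n_j<s_j$, so by (5) the cell passes the test at time $n_j$, again for $A$ large enough. The times $n_j$ are nondecreasing in $j$. By induction, the parent of $\sigma_j$ is active from time $n_j$ to time $n$, and so is $\sigma_j$. Thus line 5 minimizes $L_n$ over $\sigma_b$, and finds a global minimizer.

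**Step 4) Operations and memory.** All expectations in this step carry the factor $\mathbf 1_{\mathcal E}$. By (4) and (5), a level-$j$ list has $O(s_j)$ entries. Each cell has $O(1)$ children.

The projection of $c$ onto $\mathbb R^k$ has a bounded density. So, given the data and the full tree, a level-$j$ cell passes the test at a given time with probability at most $C\tau_j^k$. An active cell of positive level passed the test at its creation or at its last reset, and these times do not depend on $c$. By (6),

$$\mathbb E\big[\text{number of active level-}j\text{ cells at time }n\big]\le C.\tag{7}$$

We now bound the cost of one phase. Deactivations and deletions are charged to the corresponding activations and creations.

*a) Top cells and minimization.* By (7), insertion into top cells costs $O(1)$ per sample. A bottom cell is cut by $O(1)$ kinks into $O(1)$ polytopes, and $L_n$ is quadratic on each. A quadratic attains its minimum over a polytope at a point that is its unique stationary point on the affine hull of some face. Indeed, a minimizer in a face of least dimension has this property. Enumerating the faces takes $O(1)$ operations. The total is $O(s_p)$.

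*b) Scheduled visits.* Level-$j$ cells are visited once every $s_{j+1}$ samples. Apart from splitting, each visit costs $O(1)$. By (7), the total is at most $C\sum_{j=p}^{b-1}s_p/s_{j+1}=O(s_p)$.

*c) Visits caused by crossings.* By (3), each level-$p$ cell of the full tree is crossed at most $K+Cs_p/\Lambda$ times during the phase. At each such time, each of its level-$j$ descendants passes the test with probability at most $C\tau_j^k$. Sum over the full tree, which has $O(\Lambda)$ levels, and use (6) and (7). The cost is $O(\Lambda(K+s_p/\Lambda))=O(s_p)$.

*d) Splits and deeper insertions.* A level-$j$ cell is split at most once in the phase, and only if it becomes active. The split and all later insertions into its children cost $O(s_j)$ in expectation. Top cells contribute $O(s_p)$ by (7).

For $j>p$, divide the phase into blocks of length at most $l:=\lceil s_j^{1+\eta}\rceil$. Fix a level-$j$ cell $\sigma$ of the full tree and a block starting at $n_1$. Write $U_i:=u_\sigma(\xi_i)-\mathbb Eu_\sigma$. For $n$ in the block,

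$$\gamma_n(\sigma)-\gamma_{n_1}(\sigma)=\nabla(r_n-r_{n_1})(z_\sigma)+\frac1n\sum_{n_1<i\le n}U_i-\frac{n-n_1}{n}\cdot\frac1{n_1}\sum_{i\le n_1}U_i.$$

By Assumption III.1 and (2), the first and last terms have norm at most $Clt_N/N$. This is at most $C\tau_j$, since $s_j^\eta t_N\le C$.

Let $Z$ be the maximum of $\|\sum_{n_1<i\le n}U_i\|$ over the block. The samples in this sum are independent of the full tree. Doob's and Hoeffding's inequalities therefore bound the conditional expectation of $Z^k$ by $Cl^{k/2}\le Cs_j^k$.

If $\sigma$ passes the test during the block, then $-c$ lies within $C\tau_j+Z/N$ of $\gamma_{n_1}(\sigma)$. Average first over $c$ and then over the samples after $n_0$. The probability is at most $C\tau_j^k$. By (6), the expected number of level-$j$ cells that are ever active in the phase is at most $C(1+s_ps_j^{-1-\eta})$. Their total cost is at most

$$C\sum_{j=p}^b\big(s_j+s_ps_j^{-\eta}\big)=O(s_p).\tag{8}$$

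Thus a phase of length $s_p$ costs $O(s_p)$ expected operations. The sum (8) also bounds the memory of all cells created in the phase. With the top cells, the expected memory is $O(s_p)=O(Nt_N)$.

Line 3 runs once per epoch. By (4), (6) and the bound on the probability of passing the test, its expected time and memory are $O(Nt_{N/2})=O(Nt_N)$ for $N\ge2$. Summing over phases, epochs and members of $\mathcal T$ proves item 2. The bounds are linear in the supremum of the projected density of $c$, which also justifies Remark VI.2.

**Step 5) Almost every tilt.** The algorithm does not depend on the law of $c$. Take $c$ uniform in a ball, and let $N=2^i$. The expected number of operations in this epoch is $O(N)$. The expected maximum number of samples retained in it is $O(Nt_N)$, because every such sample is in the list of a top cell.

By Markov's inequality and the Borel–Cantelli lemma, almost surely on $\mathcal E$ these quantities are eventually at most $i^2N$ and $i^2Nt_N$. Fubini's theorem, applied to a countable family of balls covering $\mathbb R^D$, proves item 3. ∎

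### A dimension argument

Both lower bounds use the following observation. Fix the samples and random numbers that come after time $n$. Any $K$ later outputs then form a point in the image of $\mathbb R^{M_n}$ under one of countably many rational maps. This remains true if the outputs come from several continuations of the same state.

If $M_n<K$, these images form a Lebesgue-null subset of $\mathbb R^K$ that does not depend on the past. Now consider past quantities that have a joint density and are independent of the continuations. Almost surely, at most $M_n$ of them are ever output exactly.

### Theorem VII.1

Put $q:=(1-c)/2$. Let $q_n:=q+n^{-\alpha}$ if $\alpha<1/2$, and $q_n:=q$ otherwise. Exclude the countably many $c$ for which some $nq_n$ is an integer. For large $n$, the unique minimizer $\theta_n$ is the order statistic of rank $k_n:=\lceil nq_n\rceil$, and $k_{n+1}-k_n\in\{0,1\}$.

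For a sample $v$ among the first $N$, the integer $\#\{i\le n:\xi_i\le v\}-k_n$ changes by at most one per step. It vanishes exactly when $\theta_n=v$. So each of the first $N$ samples lying strictly between $\theta_N$ and $\theta_{2N}$ is the minimizer at some time in $(N,2N)$. Let $Y_N$ count these samples. By the dimension argument, $M_N\ge Y_N$ almost surely on the event that the algorithm is always exact.

Suppose that $\alpha<1/2$. By the Chung–Smirnov law of the iterated logarithm, the empirical distribution function has uniform error $o(n^{-\alpha})$ almost surely. Hence $Y_N=(1-2^{-\alpha}+o(1))N^{1-\alpha}$, as required.

Suppose that $\alpha=1/2$, and let $K:=\lceil a\sqrt{N\log\log N}\rceil$. By Chernoff's bound, almost surely for all large $N$, each of the intervals $[q-2K/N,q)$ and $(q,q+2K/N]$ contains at least $K$ of the first $N$ samples.

Condition on the past, and assume that $\theta_N\le q$. The other case is symmetric. The $K$th sample above $\theta_N$ is at most $q+2K/N$ and has rank $k_N+K$. Also $k_{2N}-k_N\ge Nq-1$. Therefore $Y_N\ge K$ whenever fewer than $Nq-K-1$ of the next $N$ samples lie below $q+2K/N$.

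This is a deviation of $3K+O(1)$ from the mean of a binomial variable. By the moderate deviation estimate for the binomial law, its probability is

$$(\log N)^{-9a^2/(2q(1-q))+o(1)}.$$

For small $a$ and large $N=2^i$, this exceeds $i^{-1/2}$.

On the event of exactness, almost surely none of the events $\{M_{2^i}<K\le Y_{2^i}\}$ occurs for large $i$. Lévy's conditional Borel–Cantelli lemma then gives

$$\sum_ii^{-1/2}\,\mathbf 1\{M_{2^i}<K\}<\infty.$$

So the exceptional indices $i$ have density zero.

Finally, take $c$ uniform on $(-1,1)$. Let $\mathcal E$ be any event of positive probability on which the algorithm is exact. Fatou's lemma, applied to the averages over $i$ of $\mathbf 1_{\mathcal E}M_{2^i}/(2^it_{2^i})$, shows that $\mathbb E[\mathbf 1_{\mathcal E}M_n]$ is not $o(nt_n)$. ∎

### Theorem VII.2

The derivative of $2nL_{2n}$ at $\theta$ is

$$\sum_{i\le2n}\big(u_i+|v_i|^g\operatorname{sgn}(\theta-v_i)\big).$$

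Its mean is $2n\operatorname{sgn}(\theta)|\theta|^{g+1}/(g+1)$, and its variance is at most $4n$. Let $\omega:=(B/\sqrt n)^{1/(g+1)}$ with $B$ a large constant. By Chebyshev's inequality, the minimizer lies in $(-\omega,\omega)$ with probability at least $0.95$. It is almost surely unique, and in that case it equals some $v_i$. By exchangeability, it equals some $v_i\in(-\omega,\omega)$ with $i\le n$ with probability at least $0.475$.

Condition on all samples except $u_{n+1},\dots,u_{2n}$. The point $v_i$ is the minimizer only if their sum lies in an interval of length $2|v_i|^g$. The density of this sum is at most $C/\sqrt n$. So, given the past at time $n$, each $v_i\in(-\omega,\omega)$ with $i\le n$ is the minimizer with probability at most

$$\pi:=C\omega^g/\sqrt n=C'n^{-1+1/(2g+2)}.$$

Let $I$ be the set of indices $i\le n$ for which, given the past, the output at time $2n$ equals $v_i$ with positive probability. Run infinitely many independent continuations from the state at time $n$. Almost surely, every $v_i$ with $i\in I$ is output by one of them. The dimension argument gives $|I|\le M_n$ almost surely.

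With probability at least $0.475-0.25=0.225$, the algorithm is exact and outputs some $v_i\in(-\omega,\omega)$ with $i\le n$. Hence, for every $M$,

$$0.225\le\Pr(M_n>M)+M\pi.$$

Taking $M=0.025/\pi$ completes the proof. ∎
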